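\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\title[Barely true and barely false Gaussian implications]{Gaussian Conditional Independence Implications Can Be Barely True or Barely False}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\begin{abstract}
We determine, up to a constant factor in the exponent, how unstable an implication between elementary conditional independence statements on $n$ regular Gaussian variables can be. Let $n$ be large, and let conditioning sets have size at most $k$, where $1\le k\le n-2$. For $D=(k+1)^{\Omega(n^2)}$ we construct a true implication whose premises can hold to within $\delta^D$ while its conclusion fails by $\delta$, for all small $\delta$ and near the identity matrix. We also construct a false implication whose conclusion never fails by more than $2^{-D}$. Both examples are optimal, the first among bounds on compact sets of positive definite matrices. The constructions use codes with disjoint repair groups and dense Ruzsa--Szemer\'edi graphs.
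\end{abstract}

\maketitle

\section{Introduction}

How complicated can an implication between Gaussian conditional independence statements be? Sullivant \cite{Sullivant} and \v{S}ime\v{c}ek \cite{Simecek} proved that these implications are not generated by finitely many rules. Sullivant's examples are the cyclic implications
\begin{equation}\label{eq:cycle}
1\ind 2\mid 3,\quad 2\ind 3\mid 4,\quad \ldots,\quad n\ind 1\mid 2\qquad\Longrightarrow\qquad 1\ind 2 .
\end{equation}
Although they are long, they are tame in three respects. They are stable: near the identity matrix, if the partial correlations on the left are at most $\varepsilon$ in absolute value, then the correlation on the right is at most $2\varepsilon$. They have short algebraic proofs: the ideal of the premises contains $\sigma_{12}(\prod_i\sigma_{ii}-\prod_i\sigma_{i,i+2})$, and the second factor is positive. Finally, when a premise is dropped, \cite{Sullivant} gives counterexamples in which the conclusion fails by at least $(2n)^{-n}$.

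One would like to extend these properties to all implications. Stability matters because data can confirm a premise only approximately; see Kenig and Suciu \cite{KenigSuciu} for this question in information theory. The other two properties concern the size of the certificates, a final polynomial or a counterexample, by which any Gaussian implication can be decided \cite{BoegeSurvey}. Here we find how far such an extension can go.

All Gaussians are regular and all statements are elementary, that is, of the form $i\ind j\mid K$. The \emph{order} of this statement is $\#K$, and its partial correlation is $\rho_{ij|K}$. A \emph{correlation matrix} is a real positive definite matrix $\Sigma=(\sigma_{ij})$ with unit diagonal. A set $\cm$ of statements \emph{implies} a statement if every correlation matrix satisfying $\cm$ satisfies it. We write $\err_\cm(\Sigma)$ for the largest $|\rho_{ij|K}|$ over the statements in $\cm$. Let $\Omega_n$ be the compact set of real symmetric $n\times n$ matrices with unit diagonal whose other entries have absolute value at most $1/(2n)$. Their eigenvalues lie in $[1/2,3/2]$.

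\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le k\le n-2$, with $D=(k+1)^{cn^2}$.
\begin{enumerate}
\item[(a)] Some set $\cm$ of $O(n^2)$ statements of order at most $k$ on $n$ variables implies $1\ind2$, and yet for every $0<\delta\le(8n)^{-4}$ there is a $\Sigma\in\Omega_n$ with
$$\sigma_{12}=\delta\qquad\text{and}\qquad\err_\cm(\Sigma)\le\delta^{D}.$$
\item[(b)] Some set $\cm'$ of statements of order at most $k$ on $n$ variables does not imply $1\ind 2$, and yet every correlation matrix satisfying $\cm'$ has $|\sigma_{12}|\le 2^{-D}$.
\end{enumerate}
\end{thm}

For $k=n-2$, part (a) gives premises that hold to within $2^{-n^{\Omega(n^2)}}$ while their logical consequence fails by $(8n)^{-4}$. General results of real algebraic geometry show that only the constant $c$ can be improved.

\begin{thm}\label{thm:upper}
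There is a constant $C$ with the following property. Let $1\le k\le n-2$ and $E=(k+1)^{Cn^2}$. Let $i\ind j\mid K$ and the members of $\cm$ be statements of order at most $k$ on $n$ variables.
\begin{enumerate}
\item[(a)] If $\cm$ implies $i\ind j\mid K$, then on each compact set of correlation matrices $|\rho_{ij|K}|^{E}\le\kappa\err_\cm$, where $\kappa$ depends on the implication and the compact set.
\item[(b)] Otherwise, some correlation matrix satisfying $\cm$ has $|\rho_{ij|K}|\ge2^{-E}$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:lower} also limits the algebraic method of \cite{Sullivant}. Let $I_\cm\subseteq\rr[\Sigma]$ be the ideal generated by the minors $\det\Sigma_{i\cup K,\,j\cup K}$ of a generic symmetric matrix, for $i\ind j\mid K$ in $\cm$. Let $\Delta$ be the product of all principal minors.

\begin{cor}\label{cor:alg}
Let $\cm$ and $D$ be as constructed for Theorem \ref{thm:lower}(a).
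\begin{enumerate}
\item[(a)] If $P\sigma_{12}^r+Q\in I_\cm$, where the polynomials $P$ and $Q$ satisfy $P>0$ and $Q\ge0$ on the positive definite cone, then $r\ge D$.
\item[(b)] The polynomial $\sigma_{12}\Delta$ lies in the radical of $I_\cm$, but $(\sigma_{12}\Delta)^r\notin I_\cm$ for $r<D$.
\end{enumerate}
\end{cor}

Thus every final polynomial for this implication has degree at least $D$, whichever polynomial inequalities for positive definite matrices it is allowed to use. Part (b) is optimal up to the value of $c$: by Koll\'ar's effective Nullstellensatz \cite{Kollar}, the power $\max(3,k+1)^{n(n+1)/2}$ of any element of the radical lies in the ideal. The case $k=1$, which has $D=2^{cn^2}$, uses only binomial ideals, as \cite{Sullivant} does.

The closest earlier work is Boege's encoding of polynomial systems by Gaussian independence and dependence constraints \cite{BoegeIncidence}. It spends new random variables on every arithmetic operation, so it accommodates $O(n)$ successive squarings, corresponding to $D=2^{O(n)}$. Forcing tiny coordinates by repeated squaring is an idea of Goodman, Pollack and Sturmfels \cite{GPS}, who used it for order types. For unrestricted polynomials, the chain $u_{i+1}=u_i^q$ is the standard extremal example; see \cite[Example 1]{BM}.

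Our task is to fit such a chain, with $\Omega(n^2)$ steps and $q=(k+1)^{\Omega(1)}$, into an $n\times n$ matrix. A minor has degree at most two in each entry, and storing $q$ copies of each $u_i$ would shorten the chain by a factor of $q$. Instead we store parity checks, from which each $u_i$ can be recovered in $q$ disjoint ways. Codes of this kind are familiar from distributed storage \cite{FVY}. We place the codewords on the induced matchings of a dense graph of Alon, Moitra and Sudakov \cite{AMS}. A single statement can then multiply the $q$ recovered values without involving any other codeword. Two short reductions turn the chain into the examples of Theorem \ref{thm:lower}.

\section{The Proof}

Call a complex symmetric matrix \emph{admissible} if its diagonal entries are $1$ and its principal minors are nonzero. Such a matrix \emph{satisfies} $i\ind j\mid K$ if the conditional covariance
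$$\sigma_{ij|K}=\sigma_{ij}-\Sigma_{i,K}\Sigma_{K,K}^{-1}\Sigma_{K,j}=\frac{\det\Sigma_{i\cup K,\,j\cup K}}{\det\Sigma_{K,K}}$$
vanishes, where $i$ and $j$ are listed first in the minor. For correlation matrices this is Gaussian conditional independence, and $\rho_{ij|K}=\sigma_{ij|K}/(\sigma_{ii|K}\sigma_{jj|K})^{1/2}$. In particular, $i\ind j\mid l$ says that $\sigma_{ij}=\sigma_{il}\sigma_{lj}$. For a pair $e=ij$ we write $\sigma_e=\sigma_{ij}$.

\subsection{Amplifiers}

Both examples come from the same object.

\begin{defn}
Let $V=V_1\sqcup V_2$ be a set of $m$ variables, and call a pair \emph{crossing} if it meets both parts. An \emph{amplifier of gain $\gamma$} consists of a set $\ca$ of statements on $V$, a set of crossing pairs called \emph{wires}, a further crossing pair $e$ called the \emph{input}, and a pair $e'$ called the \emph{output}, such that:
\begin{enumerate}
\item[(A1)] If an admissible $\Sigma$ satisfies $\ca$ and is nonzero on the input and on all wires, then $\sigma_{e'}\ne0$.
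\item[(A2)] If $\Sigma\in\Omega_m$ satisfies $\ca$, then $|\sigma_{e'}|\le|\sigma_e|^\gamma$.
\item[(A3)] Whenever $0<t\le s\le1/(8m)$, some $\Sigma\in\Omega_m$ satisfies $\ca$, equals $t$ on the input and $s$ on all wires, and has all off-diagonal entries at most $4s$ in absolute value.
\end{enumerate}
Its \emph{order} is the largest order of a statement in $\ca$.
\end{defn}

These properties persist when unused variables are added to $V$.

The hypothesis of (A1) is a list of dependences, which cannot serve as premises. The first reduction makes all of them follow from the failure of the conclusion.

\begin{lemma}\label{lem:true}
Suppose there is an amplifier $\ca$ of gain $\gamma$ and order at most $k$ on $n-2$ variables, where $k\ge1$. Then there is a set $\cm$ of $\#\ca+O(n^2)$ statements of order at most $k$ on $n$ variables, and a pair $xz$, with the following properties. Every admissible matrix satisfying $\cm$ has $\sigma_{xz}=0$. For every $0<\delta\le(8n)^{-4}$, some $\Sigma\in\Omega_n$ has $\sigma_{xz}=\delta$ and $\err_\cm(\Sigma)\le\delta^{\gamma/4}$.
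\end{lemma}

\begin{proof}
Write the input as $ab$ with $b\in V_1$ and $a\in V_2$, and add two variables $x,z$. Let $\cm$ consist of $\ca$, the marginal independence of the output pair, and
\begin{align*}
z&\ind w\mid v&&\text{for each wire $vw$ with $v\in V_1$, $w\in V_2$},\\
x&\ind z\mid w&&\text{for each $w\in V_2$},\\
x&\ind a\mid b.
\end{align*}
The displayed statements say that
\begin{equation}\label{eq:guard}
\sigma_{zw}=\sigma_{zv}\sigma_{vw},\qquad\sigma_{xz}=\sigma_{xw}\sigma_{zw},\qquad\sigma_{xa}=\sigma_{xb}\sigma_{ab}.
\end{equation}
Suppose an admissible matrix satisfies $\cm$ and $\sigma_{xz}\neq0$. By the second equation, $\sigma_{xw}$ and $\sigma_{zw}$ are nonzero for all $w\in V_2$. By the other two, the wires and the input are nonzero. Then (A1) makes the output nonzero, contrary to $\cm$.

Now put $s=1/(8n)$ and $t=\delta/s^3\le s$. Extend the matrix from (A3) by
$$\sigma_{xv}=\sigma_{zv}=s\ \ (v\in V_1),\qquad\sigma_{xw}=st,\ \ \sigma_{zw}=s^2\ \ (w\in V_2),\qquad\sigma_{xz}=s^3t=\delta.$$
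The result lies in $\Omega_n$ and satisfies $\ca$ and \eqref{eq:guard}. Since $t^4\le\delta$, property (A2) gives $\err_\cm(\Sigma)=|\sigma_{e'}|\le t^\gamma\le\delta^{\gamma/4}$.
\end{proof}

The second reduction forces the hypothesis $\Sigma\in\Omega_m$ of (A2).

\begin{lemma}\label{lem:false}
Suppose there is an amplifier $\ca$ of gain $\gamma$ and order at most $k$ on $m$ variables, where $k\ge1$. Then there is a set $\cm'$ of statements of order at most $k$ on $5m$ variables such that the supremum of $|\sigma_{e'}|$ over the correlation matrices satisfying $\cm'$ lies in $(0,2^{-\gamma}]$.
\end{lemma}

\begin{proof}
Take $V=\{1,\ldots,m\}$, and add variables $Y=\{y_1,\ldots,y_{2m}\}$ and a set $Z$ of $2m$ further variables. Let $\cm'$ consist of $\ca$, the statements $z\ind z'$ for distinct $z,z'\in Z$, and
$$i\ind j\mid y_{i+j},\qquad j\ind y_{i+j}\mid z\qquad\text{for all $i<j$ in $V$ and all $z\in Z$}.$$
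Let $\Sigma$ be a correlation matrix satisfying $\cm'$. The variables in $Z$ are orthonormal, so $\sum_{z\in Z}\sigma_{vz}^2\le1$ for every $v\in V\cup Y$. For $i<j$ and $y=y_{i+j}$, the Cauchy--Schwarz inequality gives
$$2m\,|\sigma_{jy}|=\Big|\sum_{z\in Z}\sigma_{jz}\sigma_{zy}\Big|\le1.$$
Hence $|\sigma_{ij}|=|\sigma_{iy}\sigma_{jy}|\le1/(2m)$. So $\Sigma_{V,V}\in\Omega_m$, and (A2) gives $|\sigma_{e'}|\le2^{-\gamma}$.

For small $\eta>0$, start from the matrix of (A3) with $s=t=\eta^3$. Put $\sigma_{vz}=\eta$ for $v\in V\cup Y$ and $z\in Z$. For $i<j$ put
$$\sigma_{j,y_{i+j}}=\eta^2,\qquad\sigma_{i,y_{i+j}}=\sigma_{ij}/\eta^2.$$
No entry is assigned twice, because $\sigma_{v,y_r}$ is used only for the pair $\{v,r-v\}$. Set the remaining off-diagonal entries to zero. All off-diagonal entries are at most $4\eta$ in absolute value, so the matrix is positive definite when $\eta$ is small. It satisfies $\cm'$, and $\sigma_{e'}\ne0$ by (A1).
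\end{proof}

\subsection{Repeated squaring with binomials}

Statements of order one already allow quadratically many squarings.

\begin{lemma}\label{lem:binomial}
For large $N$ there is an amplifier of order one on $2N+1$ variables with $3T$ statements and gain $2^T$, where $T=\lfloor N^2/400\rfloor$.
\end{lemma}

\begin{proof}
Take sets $U$ and $H$ of size $N$ and one more variable $v_0$. Put $V_1=U$ and $V_2=H\cup\{v_0\}$. Fix $v_1\in U$, take $v_0v_1$ as the input, and declare this pair \emph{used}. At step $i=1,\ldots,T$, write $a=v_{i-1}$ and $b=v_i$. Choose $d=v_{i+1}\in U\setminus\{a,b\}$ and $h\in H$ so that the five pairs $ah,bh,dh,ad,bd$ are unused, and declare them used. Make $bh$ and $dh$ wires, and impose
$$a\ind h\mid b,\qquad a\ind d\mid h,\qquad b\ind d\mid a.$$
These say that $\sigma_{ah}=\sigma_{ab}\sigma_{bh}$, $\sigma_{ad}=\sigma_{ah}\sigma_{dh}$ and $\sigma_{bd}=\sigma_{ab}\sigma_{ad}$. Consequently
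$$\sigma_{bd}=\sigma_{bh}\sigma_{dh}\,\sigma_{ab}^2,$$
which gives (A1) and (A2) for the output $v_Tv_{T+1}$. For (A3), use the three equations to define the entries on $ah$, $ad$ and $bd$ step by step, and put zero on the unused pairs.

It remains to see that the choices can be made. Call a variable \emph{full} if it lies in at least $N/8$ used pairs, and never choose a full variable as $d$ or $h$. A chosen variable enters at most seven new pairs before it is chosen again, so no variable ever lies in more than $N/8+7$ used pairs. Before any step, at most $5T\le N^2/80$ pairs are used, so at most $N/5$ variables are full. When we choose $d$, and then $h$, at most $N/5+3(N/8+7)+2<N$ candidates are therefore excluded.
\end{proof}

\subsection{Higher powers from induced matchings}

A matching in a graph is \emph{induced} if no other edge of the graph joins two of its vertices. We need the following case of \cite[Theorem 2.6]{AMS}.

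\begin{thm}[Alon, Moitra and Sudakov]\label{thm:ams}
There is an integer $\Lambda\ge2$ such that, for every sufficiently large power $N$ of $\Lambda$, some graph on $N$ vertices has at least $N^2/4$ edges and has its edge set partitioned into at most $N^{5/4}$ induced matchings.
\end{thm}

We first cut these matchings into pieces of a few standard shapes.

\begin{lemma}\label{lem:blocks}
Let $N$ be as in Theorem \ref{thm:ams}, and let $\mu$ be a positive integer with $4\mu^2\le N^{3/8}$. There are a bipartite graph with sides $A,B$ of size $N$, a coloring $\chi:A\cup B\to\zz/\mu\zz$, and at least $N^2/(4\mu)$ edge-disjoint induced matchings, each of the form
$$\{a_\pi b_\pi:\pi\in\zz/\mu\zz\},\qquad a_\pi\in A,\quad b_\pi\in B,\quad\chi(a_\pi)=\pi,\quad\chi(b_\pi)=\pi+\tau,$$
where $\tau\in\zz/\mu\zz$ depends only on the matching.
\end{lemma}

We call these matchings \emph{blocks}. The element $\tau$ is the \emph{type} of the block, and $\pi$ is the \emph{position} of the edge $a_\pi b_\pi$.

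\begin{proof}
Take the bipartite double cover of the graph in Theorem \ref{thm:ams}. It has between $N^2/2$ and $N^2$ edges. Induced matchings lift to induced matchings, so its edges are partitioned into at most $N^{5/4}$ of them. Color the vertices uniformly and independently.

In a matching with $r$ edges, let $r_{\alpha\beta}$ count those colored $\alpha$ in $A$ and $\beta$ in $B$. Each $r_{\alpha\beta}$ is binomial with mean $r/\mu^2$, and the variances sum to at most $r$. So the expected value of $\min r_{\alpha\beta}$ is at least $r/\mu^2-\sqrt r$. Different types use different pairs of colors, so the matching contains $\mu\min r_{\alpha\beta}$ disjoint blocks. Summing over the matchings, and using $\sum\sqrt r\le(N^{5/4}N^2)^{1/2}$, the expected number of blocks is at least
$$\frac{N^2}{2\mu}-\mu N^{13/8}\ge\frac{N^2}{4\mu}.$$
Some coloring attains this number.
\end{proof}

\begin{lemma}\label{lem:power}
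Let $N$ be a sufficiently large power of $\Lambda$, and let $q\le N^{1/12}$ be prime. There is an amplifier on at most $5N$ variables with $O(N^2)$ statements, order at most $2q^2+2q$, and gain at least $q^{N^2/4-1}$.
\end{lemma}

\begin{proof}
Put $\mu=2q^2$. For large $N$ we have $4\mu^2\le16N^{1/3}\le N^{3/8}$, so Lemma \ref{lem:blocks} applies. Identify $\zz/\mu\zz$, in any way, with the set consisting of the $q^2$ points and the $q^2$ nonvertical lines of $\ff_q^2$. We regard slopes as integers in $\{0,\ldots,q-1\}$. For a line $\ell$, let $S_\ell\subseteq\zz/\mu\zz$ consist of the $q$ points of $\ell$ together with $\ell$ itself. A point $p$ lies on one line $\ell_j$ of each slope $j$, and
\begin{equation}\label{eq:disjoint}
\text{the sets }S_{\ell_0}\setminus\{p\},\ \ldots,\ S_{\ell_{q-1}}\setminus\{p\}\text{ are pairwise disjoint.}
\end{equation}

\emph{Variables and wires.} The set $V$ consists of two identical \emph{halves}. Each half contains a copy of $A\cup B$ with its coloring and blocks, a variable $g_\ell$ for every line $\ell$, and a variable $h_{\ell\tau}$ for every line $\ell$ and every $\tau\in\zz/\mu\zz$. Thus $m=\#V=2(2N+q^2+2q^4)\le5N$. Within each half, the wires are
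\begin{itemize}
\item $g_\ell\,a$, for $a\in A$ with $\chi(a)\in S_\ell$;
\item $h_{\ell\tau}\,b$, for $b\in B$ with $\chi(b)-\tau\in S_\ell$;
\item $h_{\ell\tau}\,g_{\ell'}$, whenever the slope of $\ell'$ exceeds that of $\ell$ by one.
\end{itemize}
In addition, each $g_\ell$ with $\ell$ of slope $0$ is wired to all of $A$ in the other half, and each $h_{\ell\tau}$ with $\ell$ of slope $q-1$ is wired to all of $B$ in the other half.

The edges of the blocks are called \emph{registers}. Let $V_1$ consist of the variables $g_\ell$ and the sets $B$ of both halves, and let $V_2$ be the rest. Then all wires and registers are crossing. List the registers whose position is a point as $e_1,\ldots,e_T$, alternating between the halves. Here
$$T\ge2q^2\cdot\frac{N^2}{4\mu}=\frac{N^2}{4}.$$
The input is $e_1$ and the output is $e_T$.

\emph{Statements.} Given a block and a set $S$ of positions, write $R(S)=\{a_\pi,b_\pi:\pi\in S\}$. The set $\ca$ has three kinds of statements. In the last two, the variables $g_\ell$ and $h_{\ell\tau}$ are taken from the half containing the block.
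\begin{enumerate}
\item[(S1)] $v\ind w$ for every pair $vw$ that is neither a wire nor a register.
\item[(S2)] $g_\ell\ind h_{\ell\tau}\mid R(S_\ell)$ for every block and every line $\ell$, where $\tau$ is the type of the block.
\item[(S3)] For each $i<T$, the statement $a'\ind b'\mid R\cup H$ defined as follows. Write $e_{i+1}=a'b'$ with $a'\in A$ and $b'\in B$. Consider the block containing $e_i$, let $\tau$ be its type, and let $p$ be the position of $e_i$. With $\ell_0,\ldots,\ell_{q-1}$ the lines through $p$, put
$$R=\bigcup_jR(S_{\ell_j}\setminus\{p\}),\qquad H=(g_{\ell_0},h_{\ell_0\tau},\ldots,g_{\ell_{q-1}},h_{\ell_{q-1}\tau}).$$
\end{enumerate}
There is at most one statement (S2) or (S3) per register, so $\#\ca=O(N^2)$. The orders are at most $2q^2+2q$.

\emph{Equations.} Let $\Sigma$ be admissible and satisfy (S1). Fix a block, and write
$$u_\pi=\sigma_{a_\pi b_\pi},\qquad\omega_{\ell\pi}=\sigma_{g_\ell a_\pi}\sigma_{b_\pi h_{\ell\tau}},\qquad f(u)=\frac{u}{1-u^2}.$$
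Since the block is induced, the principal submatrix on $R(S)$ is the direct sum of the matrices $\left(\begin{smallmatrix}1&u_\pi\\u_\pi&1\end{smallmatrix}\right)$ for $\pi\in S$. The inverse of such a summand has off-diagonal entry $-f(u_\pi)$. The entries of $\Sigma$ on $g_\ell h_{\ell\tau}$, $g_\ell b_\pi$ and $a_\pi h_{\ell\tau}$ vanish. Hence, for $S\subseteq S_\ell$,
\begin{equation}\label{eq:read}
\sigma_{g_\ell h_{\ell\tau}|R(S)}=\sum_{\pi\in S}\omega_{\ell\pi}f(u_\pi).
\end{equation}
In particular, (S2) is the parity check
\begin{equation}\label{eq:check}
\sum_{\pi\in S_\ell}\omega_{\ell\pi}f(u_\pi)=0.
\end{equation}

Assume (S2) as well, and consider the $i$th statement of (S3). Let
$$\Theta_i=\Sigma_{H,H}-\Sigma_{H,R}\Sigma_{R,R}^{-1}\Sigma_{R,H}.$$
Its determinant is a ratio of principal minors, so it is nonzero. By \eqref{eq:disjoint}, each register inside $R$ is wired to $\{g_{\ell_j},h_{\ell_j\tau}\}$ for exactly one $j$. The subtracted matrix is therefore a direct sum of $q$ matrices of size two, one for each $j$. The only wires inside $H$ are the pairs $h_{\ell_j\tau}g_{\ell_{j+1}}$. So $\Theta_i$ is tridiagonal. By \eqref{eq:read} and \eqref{eq:check}, its superdiagonal entries are alternately
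$$\sum_{\pi\in S_{\ell_j}\setminus\{p\}}\omega_{\ell_j\pi}f(u_\pi)=-\omega_{\ell_jp}\,f(\sigma_{e_i})\qquad\text{and}\qquad\sigma_{h_{\ell_j\tau}g_{\ell_{j+1}}}.$$

The variables $a'$ and $b'$ lie in the other half, so their entries with $R$ vanish. Within $H$, the variable $a'$ is wired only to the first member and $b'$ only to the last. Conditioning on $R$ and then on $H$ gives
$$\sigma_{a'b'|R\cup H}=\sigma_{a'b'}-\sigma_{a'g_{\ell_0}}\,(\Theta_i^{-1})_{1,2q}\,\sigma_{h_{\ell_{q-1}\tau}b'}.$$
By Cramer's rule, $(\Theta_i^{-1})_{1,2q}$ is minus the product of the superdiagonal entries, divided by $\det\Theta_i$. Thus, given (S1) and (S2), the $i$th statement of (S3) is equivalent to
\begin{equation}\label{eq:power}
\sigma_{e_{i+1}}=F_i(\Sigma),\qquad\text{where}\quad F_i(\Sigma)=(-1)^{q+1}\,\frac{W_i\,f(\sigma_{e_i})^q}{\det\Theta_i}
\end{equation}
and $W_i$ is a product of $3q+1$ entries of $\Sigma$ on wires.

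\emph{The three properties.} Property (A1) follows from \eqref{eq:power} by induction on $i$.

Suppose $\Sigma\in\Omega_m$. The matrix $\Theta_i^{-1}$ is a principal submatrix of the inverse of $\Sigma_{R\cup H,R\cup H}$, so its eigenvalues are at most $2$, and $\det\Theta_i\ge4^{-q}$. Also $|W_i|\le8^{-q}$, and $|f(u)|\le2|u|$ for $|u|\le1/2$. Therefore
\begin{equation}\label{eq:contract}
|F_i(\Sigma)|\le|\sigma_{e_i}|^q\qquad\text{for all }\Sigma\in\Omega_m.
\end{equation}
This proves (A2) with gain $q^{T-1}$.

For (A3) we cannot simply solve \eqref{eq:power} recursively, since $\Theta_i$ may depend on later registers. Consider instead the compact convex set
$$\mathcal B=\{\xi\in\rr^T:\ \xi_1=t,\ \ |\xi_i|\le2^{1-i}t\text{ for all }i\}.$$
For $\xi\in\mathcal B$, define a symmetric matrix $\Sigma(\xi)$ with unit diagonal as follows. Put $s$ on the wires, $\xi_i$ on $e_i$, and zero on the pairs in (S1). The map $f:(-1,1)\to\rr$ is a homeomorphism, so in each block we can define the entry $u_\ell\in(-1,1)$ at a line $\ell$ by
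$$f(u_\ell)=-\sum_{p\in\ell}f(u_p).$$
Then $|u_\ell|\le|f(u_\ell)|\le2\sum_i|\xi_i|\le4t$. All off-diagonal entries are thus at most $4s$ in absolute value, and $\Sigma(\xi)\in\Omega_m$. It satisfies (S1), and it satisfies \eqref{eq:check} because every coefficient there equals $s^2$.

By \eqref{eq:contract} we have $|F_i(\Sigma(\xi))|\le|\xi_i|/2$. So the continuous map
$$\xi\longmapsto\big(t,\,F_1(\Sigma(\xi)),\,\ldots,\,F_{T-1}(\Sigma(\xi))\big)$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\xi$, and the matrix $\Sigma(\xi)$ also satisfies (S3).
\end{proof}

\begin{prop}\label{prop:amp}
There is a constant $c_0>0$ such that, for all large $m$ and all $1\le k\le6m$, there is an amplifier on $m$ variables with $O(m^2)$ statements, order at most $k$, and gain at least $(k+1)^{c_0m^2}$.
\end{prop}

\begin{proof}
If $k<2^{13}$, use Lemma \ref{lem:binomial} with $N=\lfloor(m-1)/2\rfloor$, and note that $2\ge(k+1)^{1/13}$.

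Otherwise, Bertrand's postulate gives a prime $q$ with $k^{1/13}/2\le q\le k^{1/13}$. Then $2q^2+2q\le q^{13}\le k$. Moreover $q^2\ge2q\ge k^{1/13}$, so $q\ge(k+1)^{1/52}$. Let $N$ be the largest power of $\Lambda$ not exceeding $m/5$. Then $N>m/(5\Lambda)$, and $q\le(6m)^{1/13}\le N^{1/12}$ for large $m$. Now use Lemma \ref{lem:power}. In both cases, add unused variables to reach exactly $m$.
\end{proof}

\subsection{Matching bounds}

We now assemble the lower bounds and then show that they are optimal.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (a), apply Lemma \ref{lem:true} to the amplifier of Proposition \ref{prop:amp} with $m=n-2$, and rename $x,z$ as $1,2$. For (b), apply Lemma \ref{lem:false} to the amplifier with $m=\lfloor n/5\rfloor$, add $n-5m$ unused variables, and rename the output pair as $1,2$. For large $n$ we have $k\le6m$ and $m^2\ge n^2/30$ in both cases. Taking $c=c_0/60$ ensures that $\gamma/4\ge D$ once $n$ is large.
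\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alg}]
For (a), evaluate $P\sigma_{12}^r+Q$ at the matrices of Theorem \ref{thm:lower}(a), and let $\delta\to0$. These matrices lie in the compact set $\Omega_n$, where every polynomial is bounded and $P$ is bounded below by a positive constant. The generators of $I_\cm$ are $O(\delta^D)$ at these matrices, and hence so is each element of $I_\cm$. It follows that $\delta^r=O(\delta^D)$, so $r\ge D$.

For (b), consider a complex zero of $I_\cm$ with $\Delta\ne0$. Scaling its rows and columns makes it admissible without changing which minors vanish. By Lemma \ref{lem:true} it has $\sigma_{12}=0$. The Nullstellensatz now puts $\sigma_{12}\Delta$ in the radical. The bound on $r$ is part (a) with $P=\Delta^r$ and $Q=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For (a) we use the effective \L{}ojasiewicz inequality of Basu and Mohammad-Nezhad \cite[Theorem 1]{BM}. Let $X\subseteq\rr^\nu$ be compact, and let $\varphi,\psi:X\to\rr$ be continuous with $\varphi^{-1}(0)\subseteq\psi^{-1}(0)$. Suppose that $X$ and the graphs of $\varphi$ and $\psi$ are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|\psi|^\alpha\le\kappa|\varphi|$ on $X$, for some $\kappa$ and some $\alpha\le(8d)^{2(\nu+7)}$.

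The correlation matrices form an open subset of $\rr^\nu$ with $\nu=\binom n2$. Cover the given compact set by a finite union $X$ of closed balls inside this open set. Let $\psi$ be the minor of the conclusion and $\varphi$ the sum of the squares of the minors of $\cm$, so that we may take $d=2k+2$. On $X$, each of these minors equals its partial correlation times a function bounded between positive constants. As partial correlations are at most $1$ in absolute value, (a) follows for any $E\ge(16(k+1))^{n^2+14}$.

For (b) we use quantifier elimination \cite[Theorem 14.16]{BPR}. Consider a formula with one free variable and one block of $\nu$ existential quantifiers, whose polynomials have degree at most $d$, where $d\geq2$, and integer coefficients of at most $\beta$ bits. It is equivalent over $\rr$ to a quantifier-free formula whose polynomials have integer coefficients of at most $\beta d^{O(\nu)}$ bits.

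Let $J\subseteq[0,1]$ be the set of values of $\rho_{ij|K}^2$ on correlation matrices satisfying $\cm$. Then $r\in J$ exactly when there are a symmetric $\Sigma$ with unit diagonal and a lower triangular $L$ with positive diagonal such that $\Sigma=LL^{\mathsf T}$, the minors of $\cm$ vanish, and
$$r\,\det\Sigma_{i\cup K,\,i\cup K}\,\det\Sigma_{j\cup K,\,j\cup K}=(\det\Sigma_{i\cup K,\,j\cup K})^2.$$
This formula has $\nu=n^2$, $d=2k+3$ and $\beta=O(k^2)$. So $J$ is described by univariate integer polynomials whose coefficients have at most $\beta'=(k+1)^{O(n^2)}$ bits. The number $\sup J$ is positive by assumption. It is a boundary point of $J$, so it is a root of a nonzero polynomial in this description. Cauchy's bound for roots gives $\sup J\ge2^{-\beta'-1}$. Hence some correlation matrix satisfying $\cm$ has $|\rho_{ij|K}|\ge2^{-\beta'-2}$, which proves (b) for a suitable $C$.
\end{proof}

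\end{document}
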